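\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Meas}{\mathbf{Meas}}
\newcommand{\BRel}{\mathbf{BRel}(\mathbf{Meas})}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gs}[1]{\overline{\mathcal{G}^{#1}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Adj}{\mathrm{Adj}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\side}[1]{\langle #1\rangle}
\newcommand{\sample}{\xleftarrow{\$}}
\newcommand{\ite}[3]{\mathtt{if}~#1~\mathtt{then}~#2~\mathtt{else}~#3}
\newcommand{\while}[2]{\mathtt{while}~#1~\mathtt{do}~#2}
\newcommand{\rul}[3]{\frac{\begin{array}{c}#2\end{array}}{#3}\ \text{[#1]}}

\title{A Short Proof of the Graded Lifting Theorem\\ for the Continuous apRHL}
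\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sato's continuous approximate relational Hoare logic (apRHL) rests on one theorem: a witness-free relational lifting of the sub-Giry monad is a graded monad, and its symmetrisation characterises differential privacy.
We give a short proof of this theorem for arbitrary relations between arbitrary measurable spaces.
We apply the defining inequality of the lifting to a pair of level sets, and integrate over the level.
This removes the auxiliary characterisation of the lifting and the truncated test functions of the original proof, and it needs no densities or couplings.
We then prove the core rules of the logic sound, after a necessary correction to the grade in the rule for composing measurable relations.
\end{abstract}

\section{Introduction}
Differential privacy \cite{DMNS} limits how much the output distribution of a randomized program can change between adjacent inputs.
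The logic apRHL \cite{BKOZ} verifies such bounds one command at a time, by lifting relations on memories to relations on discrete distributions.

Sato \cite{Sato} extended apRHL to continuous distributions with a lifting $\G^{(\gamma,\delta)}$ that compares the probabilities of events and mentions no witness distributions.
His main result is that these liftings form a \emph{graded monad} whose symmetrisation describes differential privacy \cite[Proposition 2.2 and Theorem 2.3]{Sato}.

The substantial part of this result is the multiplication law, which expresses sequential composition.
Sato proves it by first giving a second description of the lifting, in terms of integrals of $[0,1]$-valued functions, and then constructing two truncated functions that fit this description.
The later simplified proof of Sato and Minamide \cite[Section 4]{SM} treats the equality relation.
It keeps the truncations and uses Radon--Nikod\'ym derivatives.
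We show that the law follows from the definition of the lifting by a single calculation.

\subsection{Contributions}
This paper makes two contributions.
\begin{itemize}
\item We prove Sato's theorem in full (Theorems \ref{thm:graded} and \ref{thm:dp}).
The calculation is Lemma \ref{lem:bind}, and it yields both functoriality and the multiplication law.
\item We give direct soundness proofs for the eleven core rules of the continuous apRHL (Proposition \ref{prop:sound}).
In the rule [comp], which assumes measurable postconditions, we replace a minimum by a maximum. The rule is unsound otherwise.
\end{itemize}
The theorem is Sato's, and level sets already occur in the proof of his auxiliary description, which follows Katsumata and Sato \cite{KS}.
Our contribution is to use them at the point of composition, so that the rest of that argument becomes unnecessary.
We do not revisit the rules for particular mechanisms or the above-threshold example of \cite{Sato}.

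\subsection{Preliminaries}
\paragraph{Relations between measurable spaces.}
Let $\Meas$ be the category of measurable spaces.
An object of $\BRel$ is a subset $\Phi\subseteq X\times Y$, not necessarily measurable, together with the measurable spaces $X$ and $Y$.
An arrow $(f,g)\colon\Psi\to\Phi$ is a pair of measurable maps such that $(x,y)\in\Psi$ implies $(f(x),g(y))\in\Phi$.
Forgetting the relation gives a faithful functor $p\colon\BRel\to\Meas\times\Meas$.
We write $\Phi(A)$ for the image of a set $A$ under $\Phi$, $\Phi^\op$ for the opposite relation, and $\Eq$ for equality.

\paragraph{The sub-Giry monad.}
The space $\G X$ consists of the measures on $X$ of mass at most $1$, with the $\sigma$-algebra generated by the maps $\nu\mapsto\nu(A)$ for $A\in\Sigma_X$.
It carries a monad structure \cite{Giry,Pan}.
The unit $\eta(x)$ is the Dirac measure at $x$, and the Kleisli lifting of a measurable map $f\colon X\to\G Y$ is
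\[
f^\sharp(\nu)(A)=\int_X f(x)(A)\,d\nu(x).
\]
As for any monad, the action on a map $h$ is $\G h=(\eta\circ h)^\sharp$, and the multiplication is $\mu=\mathrm{id}^\sharp$.

We use the classical layer-cake formula \cite[Theorem 1.13]{LL}: for $\nu\in\G X$ and measurable $h\colon X\to[0,\infty)$,
\begin{equation}\label{eq:tail}
\int_X h\,d\nu=\int_0^\infty\nu\{h>t\}\,dt .
\end{equation}
Both sides are the integral of the indicator of $\{(x,t)\mid 0<t<h(x)\}$, by Tonelli's theorem.

\paragraph{Differential privacy.}
Fix $\varepsilon,\delta\ge0$ and a symmetric relation $\Adj$ on a measurable space $X$.
A measurable map $c\colon X\to\G Z$ is \emph{$(\varepsilon,\delta)$-differentially private} if
\[
c(x)(A)\le\exp(\varepsilon)\,c(y)(A)+\delta
\qquad\text{for all }(x,y)\in\Adj\text{ and }A\in\Sigma_Z .
\]
The setting of \cite{Sato} is $X=\mathbb R^m$, $Z=\mathbb R^n$ and $\Adj=\{(x,y)\mid\|x-y\|_1\le1\}$.

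\section{The Graded Monad for Differential Privacy}
\subsection{Graded Liftings}
Let $M=[1,\infty)\times[0,\infty)$, ordered componentwise.
The product of $\kappa=(\gamma,\delta)$ and $\kappa'=(\gamma',\delta')$ is $\kappa\kappa'=(\gamma\gamma',\delta+\delta')$, and the unit is $\mathbf 1=(1,0)$.

An \emph{$M$-graded monad} \cite{Kat} consists of endofunctors $T^\kappa$ and natural transformations
\[
\mathrm{Id}\Rightarrow T^{\mathbf 1},\qquad
T^\kappa T^{\kappa'}\Rightarrow T^{\kappa\kappa'},\qquad
T^\kappa\Rightarrow T^{\kappa'}\ \ (\kappa\le\kappa'),
\]
subject to the unit and associativity equations and their compatibility with the order.
On $\BRel$, it is an \emph{$M$-graded lifting} of $\G\times\G$ along $p$ if these data lie over $\G\times\G$, $\eta\times\eta$, $\mu\times\mu$ and the identity, respectively.
Since $p$ is faithful, all the equations are inherited from $\G\times\G$.
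Thus a graded lifting is the same as an assignment of relations $T^\kappa\Phi\subseteq\G X\times\G Y$ to relations $\Phi\subseteq X\times Y$ such that:
\begin{enumerate}
\item[(L1)] $T^\kappa\Phi\subseteq T^{\kappa'}\Phi$ whenever $\kappa\le\kappa'$;
\item[(L2)] $(\eta,\eta)\colon\Phi\to T^{\mathbf 1}\Phi$;
\item[(L3)] $(\G f,\G g)\colon T^\kappa\Psi\to T^\kappa\Phi$ whenever $(f,g)\colon\Psi\to\Phi$;
\item[(L4)] $(\mu,\mu)\colon T^\kappa T^{\kappa'}\Phi\to T^{\kappa\kappa'}\Phi$.
\end{enumerate}

\subsection{Sato's Lifting of the Sub-Giry Monad}
\begin{definition}[{\cite[Section 2.2]{Sato}}]
Call $(A,B)\in\Sigma_X\times\Sigma_Y$ a \emph{test} for $\Phi\subseteq X\times Y$ if $\Phi(A)\subseteq B$, that is, if $(x,y)\in\Phi$ and $x\in A$ imply $y\in B$.
The lifting and its symmetrisation are
\begin{align*}
\G^{(\gamma,\delta)}\Phi&=\{(\nu_1,\nu_2)\in\G X\times\G Y\mid
\nu_1(A)\le\gamma\nu_2(B)+\delta\text{ for every test $(A,B)$ for }\Phi\},\\
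\Gs{\kappa}\Phi&=\G^\kappa\Phi\cap\bigl(\G^\kappa(\Phi^\op)\bigr)^\op .
\end{align*}
\end{definition}

\begin{lemma}\label{lem:bind}
If $(f,g)\colon\Psi\to\G^{(\gamma',\delta')}\Phi$, then
$(f^\sharp,g^\sharp)\colon\G^{(\gamma,\delta)}\Psi\to\G^{(\gamma\gamma',\delta+\delta')}\Phi$.
\end{lemma}
\begin{proof}
Let $(\nu_1,\nu_2)\in\G^{(\gamma,\delta)}\Psi$ and let $(A,B)$ be a test for $\Phi$.
The measurable functions $a(x)=f(x)(A)$ and $b(y)=g(y)(B)$ satisfy $a(x)\le\gamma'b(y)+\delta'$ for all $(x,y)\in\Psi$.
So, for every $t$, the pair
\[
\bigl(\{a>\delta'+t\},\ \{\gamma'b>t\}\bigr)
\]
is a test for $\Psi$. Therefore
\begin{align*}
f^\sharp(\nu_1)(A)=\int_0^1\nu_1\{a>t\}\,dt
&\le\delta'+\int_0^1\nu_1\{a>\delta'+t\}\,dt\\
&\le\delta'+\int_0^1\bigl(\gamma\,\nu_2\{\gamma'b>t\}+\delta\bigr)\,dt
\ \le\ \gamma\gamma'\,g^\sharp(\nu_2)(B)+\delta+\delta'.
\end{align*}
The first and last steps use \eqref{eq:tail}, for $a\le1$ and for $\gamma'b$.
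The second holds because $\nu_1$ has mass at most $1$, so the levels below $\delta'$ contribute at most $\delta'$.
\end{proof}

\begin{theorem}\label{thm:graded}
Both $\{\G^\kappa\}_{\kappa\in M}$ and $\{\Gs{\kappa}\}_{\kappa\in M}$ are $M$-graded liftings of $\G\times\G$ along $p$.
\end{theorem}
\begin{proof}
For $\G^\kappa$, condition (L1) is immediate, and (L2) restates the definition of a test.
Lemma \ref{lem:bind} gives (L3) when applied to $(\eta\circ f,\eta\circ g)\colon\Psi\to\G^{\mathbf 1}\Phi$.
It gives (L4) when applied to $(\mathrm{id},\mathrm{id})\colon\G^{\kappa'}\Phi\to\G^{\kappa'}\Phi$.

Conditions (L1), (L2) and Lemma \ref{lem:bind} pass to $\Gs{\kappa}$: apply each once as stated, and once to the opposite relations with the two components exchanged.
Then (L3) and (L4) follow as before.
\end{proof}

\begin{theorem}\label{thm:dp}
A measurable map $c\colon X\to\G Z$ is $(\varepsilon,\delta)$-differentially private for the symmetric relation $\Adj$ if and only if $(c,c)\colon\Adj\to\Gs{(\exp(\varepsilon),\delta)}\Eq$.
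\end{theorem}
\begin{proof}
The tests for $\Eq$ are the measurable pairs with $A\subseteq B$, and by monotonicity of measures it suffices to check those with $A=B$.
So differential privacy says exactly that $(c,c)\colon\Adj\to\G^{(\exp(\varepsilon),\delta)}\Eq$.
The opposite condition is the same, because $\Adj$ and $\Eq$ are symmetric.
\end{proof}

This completes the proof of Sato's theorem.

\paragraph{Comparison with earlier proofs.}
The proof in \cite{Sato} first shows that $(\nu_1,\nu_2)\in\G^{(\gamma,\delta)}\Psi$ if and only if $\int u\,d\nu_1\le\gamma\int v\,d\nu_2+\delta$ for all measurable $u,v$ with values in $[0,1]$ such that $u(x)\le v(y)$ on $\Psi$.
This is done in its appendix, by estimating suprema over staircase functions.
The functions $a-\delta'$ and $\gamma'b$ do not take values in $[0,1]$.
They are therefore replaced by $\max(a-\delta',0)$ and $\min(\gamma'b,1)$, the inequality between them is rechecked, and the truncations are removed again under the integral.
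In Lemma \ref{lem:bind} we never leave the original definition, and integrating over $0<t<1$ does the work of both truncations.

Truncation is also used for the composition theorem in \cite[Theorem B.1]{DR}.
The proof in \cite[Section 4]{SM} combines it with the densities of $\nu_1$ and $\nu_2$ with respect to $\nu_1+\nu_2$, and so needs both measures on one space, related by equality.
Barthe, Espitau, Hsu, Sato and Strub \cite[Lemma 13 and Theorem 20]{BEHSS} obtain sequential composition for arbitrary relations, together with an equivalent witness-based lifting, but only for discrete distributions.

The one step that remains in our proof is of a kind that every proof must contain.
Take $\kappa=\kappa'=\mathbf 1$, let $\Psi$ be the order on $[0,1]$, let $\Phi$ be equality on the one-point space $\{*\}$, and let $f=g$ be the identification $[0,1]\cong\G\{*\}$.
Lemma \ref{lem:bind} then says that stochastic dominance of measures on $[0,1]$ implies the same order between their first moments.
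Our argument is the textbook proof of this special case, with the level on one side shifted and on the other rescaled.

\section{Soundness of the Continuous apRHL}
\subsection{Programs and Judgements}
We recall the semantics of pWHILE from \cite[Section 3.1]{Sato}.
The space $S$ of memories is a finite product of measurable spaces, one for each variable.
An expression $e$ denotes a measurable map $\sem e$ from $S$ to a space $V$ of values.
A probabilistic expression $d$ denotes a measurable map $S\to\G V$, and a command denotes a measurable map $S\to\G S$.
We have $\sem{\mathtt{skip}}=\eta$, $\sem{\mathtt{null}}=0$, $\sem{c;c'}=\sem{c'}^\sharp\circ\sem c$, and
\[
\sem{x\leftarrow e}(m)=\eta\bigl(m[x:=\sem e m]\bigr),\qquad
\sem{x\sample d}(m)=\G\bigl(v\mapsto m[x:=v]\bigr)(\sem d m).
\]
A conditional runs the branch selected by its guard.
The denotation $W$ of $\while bc$ is the increasing supremum of its finite unrollings, so monotone convergence gives
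\begin{equation}\label{eq:unfold}
W(m)=\begin{cases}W^\sharp(\sem c m)&\text{if }\sem b m=\mathtt{true},\\ \eta(m)&\text{otherwise.}\end{cases}
\end{equation}

For relations $\Psi,\Phi$ on $S$, the judgement $c_1\sim_\kappa c_2\colon\Psi\Rightarrow\Phi$ is \emph{valid} if
$(\sem{c_1},\sem{c_2})\colon\Psi\to\Gs{\kappa}\Phi$.
In assertions, $e\side i$ is the value of $e$ in the $i$th memory.

\subsection{Proof Rules}
These are the rules of \cite[Section 3.3]{Sato}, with typing premises omitted and evident misprints repaired.
We state the premise of [rand] for whole probabilistic expressions, and we drop some unneeded hypotheses from [while].
The grade in [comp] is corrected, as explained in Section \ref{sec:examples}.
\begin{gather*}
\rul{skip}{}{\mathtt{skip}\sim_{\mathbf 1}\mathtt{skip}\colon\Phi\Rightarrow\Phi}
\qquad
\rul{seq}{c_1\sim_\kappa c_2\colon\Psi\Rightarrow\Theta\quad c_1'\sim_{\kappa'}c_2'\colon\Theta\Rightarrow\Phi}
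{c_1;c_1'\sim_{\kappa\kappa'}c_2;c_2'\colon\Psi\Rightarrow\Phi}
\\[1.5ex]
\rul{assn}{(m_1[x_1:=\sem{e_1}m_1],\,m_2[x_2:=\sem{e_2}m_2])\in\Phi\ \text{ for all }(m_1,m_2)\in\Psi}
{x_1\leftarrow e_1\sim_{\mathbf 1}x_2\leftarrow e_2\colon\Psi\Rightarrow\Phi}
\\[1.5ex]
\rul{rand}{(\sem{d_1},\sem{d_2})\colon\Psi\to\Gs{\kappa}\Eq}
{x_1\sample d_1\sim_\kappa x_2\sample d_2\colon\Psi\Rightarrow x_1\side1=x_2\side2}
\qquad
\rul{op}{c_1\sim_\kappa c_2\colon\Psi\Rightarrow\Phi}{c_2\sim_\kappa c_1\colon\Psi^\op\Rightarrow\Phi^\op}
\\[1.5ex]
\rul{cond}{\Psi\subseteq(b_1\side1=b_2\side2)\\
c_1\sim_\kappa c_2\colon\Psi\wedge b_1\side1\Rightarrow\Phi\quad
c_1'\sim_\kappa c_2'\colon\Psi\wedge\neg b_1\side1\Rightarrow\Phi}
{\ite{b_1}{c_1}{c_1'}\sim_\kappa\ite{b_2}{c_2}{c_2'}\colon\Psi\Rightarrow\Phi}
\\[1.5ex]
\rul{case}{c_1\sim_\kappa c_2\colon\Psi\wedge\Theta\Rightarrow\Phi\\ c_1\sim_\kappa c_2\colon\Psi\wedge\neg\Theta\Rightarrow\Phi}
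{c_1\sim_\kappa c_2\colon\Psi\Rightarrow\Phi}
\qquad
\rul{weak}{\Psi'\subseteq\Psi\quad\Phi\subseteq\Phi'\\ c_1\sim_\kappa c_2\colon\Psi\Rightarrow\Phi}
{c_1\sim_\kappa c_2\colon\Psi'\Rightarrow\Phi'}
\end{gather*}
In the loop rule, $e$ is an integer expression and $n\in\mathbb N$.
\[
\rul{while}{\Theta\subseteq(b_1\side1=b_2\side2)\qquad(\Theta\wedge e\side1\ge n)\subseteq\neg b_1\side1\\
c_1\sim_{\kappa_k}c_2\colon\Theta\wedge e\side1=k\Rightarrow\Theta\wedge e\side1>k\qquad(0\le k<n)}
{\while{b_1}{c_1}\sim_{\kappa_0\cdots\kappa_{n-1}}\while{b_2}{c_2}\colon\Theta\wedge e\side1\ge0\Rightarrow\Theta\wedge\neg b_1\side1}
\]
A relation is called \emph{measurable} in \cite{Sato} if images and inverse images of measurable sets along it are measurable.
We write $\Phi\circ\Phi'$ for the composite relation that follows $\Phi$ first.
Let $\mathrm{Range}(\Theta)$ consist of the pairs $(\nu_1,\nu_2)$ for which there are measurable $A_0,B_0$ with $A_0\times B_0\subseteq\Theta$ and $\nu_1(S\setminus A_0)=\nu_2(S\setminus B_0)=0$.
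\begin{gather*}
\rul{comp}{\Phi,\Phi'\text{ measurable}\quad
c_1\sim_{(\gamma,\delta)}c_2\colon\Psi\Rightarrow\Phi\quad
c_2\sim_{(\gamma',\delta')}c_3\colon\Psi'\Rightarrow\Phi'}
{c_1\sim_{(\gamma\gamma',\,\max(\delta+\gamma\delta',\,\delta'+\gamma'\delta))}c_3\colon\Psi\circ\Psi'\Rightarrow\Phi\circ\Phi'}
\\[1.5ex]
\rul{frame}{c_1\sim_\kappa c_2\colon\Psi\Rightarrow\Phi\qquad(\sem{c_1},\sem{c_2})\colon\Theta\to\mathrm{Range}(\Theta)}
{c_1\sim_\kappa c_2\colon\Psi\wedge\Theta\Rightarrow\Phi\wedge\Theta}
\end{gather*}

\subsection{Soundness}
\begin{proposition}\label{prop:sound}
Each rule above preserves validity.
\end{proposition}
\begin{proof}
The rules [skip] and [assn] are (L2), and [seq] is Lemma \ref{lem:bind} for $\Gs{\kappa}$.
The rule [op] follows from the definition of $\Gs{\kappa}$.
For [weak], every test for $\Phi'$ is a test for $\Phi$, and likewise for the opposite relations.
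The rules [case] and [cond] hold because validity is checked one pair of memories at a time, and in [cond] both programs take the same branch.

[rand]. Fix $(m_1,m_2)\in\Psi$.
The maps $v\mapsto m_1[x_1:=v]$ and $v\mapsto m_2[x_2:=v]$ form an arrow $\Eq\to(x_1\side1=x_2\side2)$.
Apply (L3).

[while]. We show by downward induction on $k=n,\dots,0$ that the conclusion holds with precondition $\Theta\wedge e\side1\ge k$ and grade $\kappa_k\cdots\kappa_{n-1}$.
Take $(m_1,m_2)$ in this precondition.
If the guards are false, as they must be when $k=n$, use \eqref{eq:unfold}, (L2) and (L1).
Otherwise $k<n$ and both guards are true.
If $\sem e m_1>k$, use the induction hypothesis and (L1).
If $\sem e m_1=k$, unfold both loops by \eqref{eq:unfold}, and apply [seq] to the $k$th premise and the induction hypothesis.

[comp]. Let $(m_1,m_2)\in\Psi$ and $(m_2,m_3)\in\Psi'$, and put $\nu_i=\sem{c_i}m_i$.
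Let $(A,C)$ be a test for $\Phi\circ\Phi'$.
The set $B=\Phi(A)$ is measurable, $(A,B)$ is a test for $\Phi$, and $(B,C)$ is a test for $\Phi'$. Hence
\[
\nu_1(A)\le\gamma\nu_2(B)+\delta\le\gamma\gamma'\nu_3(C)+\delta+\gamma\delta'.
\]
The same argument for the opposite relations gives the additive term $\delta'+\gamma'\delta$.

[frame]. Fix a pair of memories in $\Psi\wedge\Theta$, with outputs $\nu_1,\nu_2$, and take $A_0,B_0$ as in the definition of $\mathrm{Range}(\Theta)$.
If $(A,B)$ is a test for $\Phi\wedge\Theta$, then $(A\cap A_0,\ B\cup(S\setminus B_0))$ is a test for $\Phi$.
Its two sets have measures $\nu_1(A)$ and $\nu_2(B)$, so the required inequality follows.
The opposite direction is symmetric.
\end{proof}

\section{Two Examples: The Additive Grades}\label{sec:examples}
Write $\beta_r$ for the distribution on $\{0,1\}$ that gives mass $r$ to $1$.

\paragraph{Sequential composition.}
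Suppose $\delta,\delta'\le1$ in Lemma \ref{lem:bind}.
The set $\{a>\delta'+t\}$ is empty for $t\ge1-\delta'$, so we may stop the integral there.
The same calculation then gives the additive term $\delta+\delta'-\delta\delta'$.
This is the term known for the composition of differentially private mechanisms \cite{KOV}, here obtained for arbitrary relations.

It cannot be lowered.
Take $\Psi=\Phi=\Eq$, $\nu_1=\beta_\delta$, $\nu_2=\beta_0$, $f(0)=\beta_{\delta'}$, $f(1)=\beta_1$ and $g=\eta$.
The hypotheses hold for all $\gamma,\gamma'\ge1$, while $f^\sharp(\nu_1)=\beta_{\delta+\delta'-\delta\delta'}$ and $g^\sharp(\nu_2)=\beta_0$.

\paragraph{Relational composition.}
In the arXiv version of \cite{Sato}, the rule [comp] has $\min$ where we have $\max$.
Let the memory consist of one Boolean variable, and let $c_1,c_2,c_3$ sample it from $\beta_{1/2},\beta_{1/4},\beta_0$, respectively.
With all preconditions and postconditions equal to $\Eq$, the judgements $c_1\sim_{(2,0)}c_2$ and $c_2\sim_{(1,1/4)}c_3$ are valid.
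The rule with $\min$ would give $c_1\sim_{(2,1/4)}c_3$, and hence $\frac12\le2\cdot0+\frac14$, which is false.
This correction does not affect Theorems \ref{thm:graded} and \ref{thm:dp}.

\end{document}
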